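# A SHORT PROOF OF STRONG CONVERGENCE FOR A DOUBLE INERTIAL SUBGRADIENT EXTRAGRADIENT METHOD IN 2-UNIFORMLY CONVEX SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ugwunnadi, Harbau, Ezugorie and Ezugorie proposed a double inertial subgradient extragradient method for solvable variational inequalities with a Lipschitz, pseudomonotone and weakly sequentially continuous operator. We give a short proof of their strong convergence theorem in 2-uniformly convex and smooth real Banach spaces. The proof rests on one inequality, evaluated at three points. It needs no auxiliary lemma on real sequences, no division into cases and no uniform continuity of the duality mapping. We keep the original bounds on the inertial parameters, correct a sign in the step size, and take the relaxation parameters bounded away from zero. Examples show that the statement fails if either of the last two adjustments is omitted.

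**Keywords.** Variational inequality, subgradient extragradient method, inertial terms, pseudomonotone operator, strong convergence, smooth Banach space.

## 1. Introduction

Variational inequalities go back to the work of Stampacchia [16] and others on unilateral problems, and are now a standard model for constrained equilibria. Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A$ be an operator with values in $E^*$. The problem is to find $x\in C$ such that
$$\langle q-x,Ax\rangle\ge0\qquad\forall\,q\in C. \tag{1.1}$$
We write $VI(C,A)$ for the set of solutions.

Korpelevich's extragradient method [9] projects onto $C$ twice in each iteration. Censor, Gibali and Reich [3] replaced the second projection by one onto a half-space, and Kraikaew and Saejung [10] obtained strong convergence in Hilbert spaces by adding a Halpern step. Banach space versions are due to Cai et al. [2], to Ma [11] with a self-adaptive step size, and to Ma, Yang and Yin [12] for pseudomonotone operators. Yao, Iyiola and Shehu [22] used two inertial steps in Hilbert spaces. Ugwunnadi et al. [18] combined these features. Their main result, [18, Theorem 3.6], asserts strong convergence in 2-uniformly convex and smooth spaces.

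The proof in [18] follows the usual pattern. It quotes [12] to identify weak cluster points, and then treats two cases with the lemmas of Xu [21] and Maingé [13]. The cases can be merged by quoting a lemma of Saejung and Yotkaew [15], which gives the shortest route previously known to us. That route still needs a sequence lemma and a cluster point lemma. It also uses uniform continuity of the duality mapping on bounded sets. This property holds in uniformly smooth spaces, the setting of [8], but it does not follow from the hypotheses of [18] (Example 4.3).

The contributions of this note are the following.

- We derive the theorem from the single inequality (3.5), evaluated at the solution of least norm, at the current iterate, and at a point where (1.1) would fail. Only textbook facts about the geometry of $E$ are quoted.
- We assume only that $E$ is 2-uniformly convex and smooth, as stated in [18]. Pseudomonotonicity and weak sequential continuity are needed only on $C$.
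- We state the conditions that the proof in [18] uses but its theorem omits or misprints (Remark 3.3).

Several ingredients are borrowed. Estimate (3.4) is the standard one for this method [3, 2, 11, 18]. Keeping its last term and summing over iterations is the device of Nemirovski's analysis [14], and Chen, Fan and So [4] use a related averaging to identify limits of mirror descent dynamics. Inertial terms are treated as perturbations in [7]. Lemma 3.4 is a form of Minty's argument for pseudomonotone operators (see [6]) and replaces the weak continuity argument of Vuong [19]. The idea of examining the indices at which the error barely decreases comes from [13, 15]. Stepping backwards from an upper limit also occurs in Suzuki [17].

Section 2 fixes notation, Section 3 contains the proof, and Section 4 gives three examples concerning the hypotheses.

## 2. Preliminaries

Throughout, $E$ is a real Banach space that is *smooth* (its norm is Gâteaux differentiable away from $0$) and *2-uniformly convex* (its modulus of convexity satisfies $\delta_E(\epsilon)\ge c\epsilon^2$ for some $c>0$). Then $E$ is reflexive. The normalized duality mapping $J:E\to E^*$, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a homogeneous bijection [5]. Weak convergence is denoted by $\rightharpoonup$. Following Alber [1], put
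$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For $q,x,y\in E$ and $\sigma\in[0,1]$ we have:

- (P1) $2\langle q-x,Jy-Jx\rangle=\phi(q,x)+\phi(x,y)-\phi(q,y)$.
- (P2) $\phi\big(q,J^{-1}((1-\sigma)Jx+\sigma Jy)\big)\le(1-\sigma)\phi(q,x)+\sigma\phi(q,y)$.
- (P3) $\phi(q,(1-\sigma)x)=(1-\sigma)\phi(q,x)+\sigma\big(\|q\|^2-(1-\sigma)\|x\|^2\big)$.
- (P4) If $\|Jy-Jx\|\le\tau$, then $|\phi(q,y)-\phi(q,x)|\le\tau(2\|q\|+2\|x\|+\tau)$.

Properties (P1) and (P3) follow by expanding, (P2) from the convexity of $\|\cdot\|^2$ on $E^*$, and (P4) from $\big|\|y\|-\|x\|\big|\le\|Jy-Jx\|$. We also use two standard facts.

**Lemma 2.1.** [20] *There is $\alpha>0$ such that $\alpha\|x-y\|^2\le\phi(x,y)$ for all $x,y\in E$.*

**Lemma 2.2.** [1] *Let $K\subset E$ be nonempty, closed and convex, and let $x\in E$. Then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Kx$ on $K$, and*
$$\langle q-\Pi_Kx,\ Jx-J\Pi_Kx\rangle\le0\qquad\forall\,q\in K.$$

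An operator $A$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$.

## 3. Main Results

We begin with the hypotheses and the method.

**Assumption 3.1.**

- (A1) $E$ is 2-uniformly convex and smooth, and $C\subset E$ is nonempty, closed and convex.
- (A2) $A$ is pseudomonotone on $C$. It is defined and $L$-Lipschitz, with $L>0$, on a set containing $C$ and the points $w_n$ below (for instance on $E$).
- (A3) If $c_k\in C$ and $c_k\rightharpoonup y$, then $Ac_k\rightharpoonup Ay$.
- (A4) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0\le\tau_n=o(\alpha_n)$. Moreover $0<b\le\beta_n\le1$ and $0<\mu<\alpha$, with $\alpha$ as in Lemma 2.1.
- (A5) $VI(C,A)\ne\emptyset$.

**Algorithm 3.2.** Take $x_0,x_1\in E$ and $\lambda_1>0$. For $n\ge1$, proceed as follows.

**Step 1.** Choose $\delta_n,\theta_n\ge0$ with
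$$\max\{\delta_n,\theta_n\}\,\|Jx_n-Jx_{n-1}\|\le\tau_n. \tag{3.1}$$

**Step 2.** Compute
$$\begin{cases}
z_n=J^{-1}\big(Jx_n+\delta_n(Jx_n-Jx_{n-1})\big),\\
w_n=J^{-1}\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big),\\
y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n),\\
T_n=\{w\in E:\langle w-y_n,Jw_n-\lambda_nAw_n-Jy_n\rangle\le0\},\\
u_n=\Pi_{T_n}J^{-1}(Jw_n-\lambda_nAy_n),\\
v_n=J^{-1}((1-\alpha_n)Ju_n)=(1-\alpha_n)u_n,\\
x_{n+1}=J^{-1}\big((1-\beta_n)Jz_n+\beta_nJv_n\big).
\end{cases} \tag{3.2}$$

**Step 3.** With $d_n=\langle u_n-y_n,Aw_n-Ay_n\rangle$, set
$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\dfrac{\mu(\|w_n-y_n\|^2+\|u_n-y_n\|^2)}{2d_n}\Big\},&d_n>0,\\[2mm] \lambda_n,&\text{otherwise.}\end{cases} \tag{3.3}$$

**Remark 3.3.** This is the setting of [18, Theorem 3.6], read as its proof requires.

1. The rule printed in [18, (3.2)] has $-d_n$ in place of $d_n$. The proof of [18, Lemma 3.4] uses $d_n$, as does Ma's rule [11]. With the printed sign the theorem is false (Example 4.1).
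2. No condition on $\beta_n$ is stated in [18], but one is necessary (Example 4.2). The derivation of [18, (3.18)] uses $\liminf\beta_n(1-\beta_n)>0$, which is more than we need.
3. Condition (3.1) is imposed in [18, Lemma 3.5], on which the theorem rests.
4. The method evaluates $A$ at $w_n$, which may lie outside $C$. This explains the wording of (A2).

We omit the stopping test $x_n=w_n=y_n$. When it is met, $x_n$ is a solution by Lemma 2.2.

The first lemma concerns only the operator.

**Lemma 3.4.** *Let Assumption 3.1 hold. If $c_k\in C$ and $c_k\rightharpoonup y\notin VI(C,A)$, then there is $q\in C$ with*
$$\liminf_{k\to\infty}\langle c_k-q,Ac_k\rangle>0.$$
*Consequently, $VI(C,A)$ has an element of least norm.*

*Proof.* Since $C$ is weakly closed, $y\in C$. Choose $q\in C$ with $\langle y-q,Ay\rangle>0$. By continuity, for some small $\sigma\in(0,1)$ the point $q'=y+\sigma(q-y)\in C$ satisfies $\langle y-q',Aq'\rangle>0$. For large $k$ we then have $\langle c_k-q',Aq'\rangle>0$, and so $\langle c_k-q',Ac_k\rangle\ge0$ by pseudomonotonicity. Hence, by (A3),
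$$\langle c_k-q,Ac_k\rangle\ge\langle q'-q,Ac_k\rangle\to(1-\sigma)\langle y-q,Ay\rangle>0 .$$
This cannot happen if all $c_k$ are solutions, so $VI(C,A)$ is weakly sequentially closed. As $E$ is reflexive, the norm attains its minimum there. ∎

Next we derive the inequality that drives the proof. Write
$$t_n=\alpha_n\beta_n,\qquad s_n=(1-\alpha_n)\beta_n,\qquad r_n=\phi(u_n,y_n)+\phi(y_n,w_n),$$
$$g_n(q)=\langle y_n-q,Ay_n\rangle,\qquad e_n(q)=\tau_n(2\|q\|+2\|x_n\|+\tau_n).$$
By (A4), $t_n\to0$, $\sum t_n=\infty$, $\tau_n=o(t_n)$ and $\liminf s_n\ge b$. By pseudomonotonicity, $g_n(p)\ge0$ for every $p\in VI(C,A)$.

**Lemma 3.5.** *Let Assumption 3.1 hold and put $\kappa=\frac12(1-\mu/\alpha)$. Then $\lambda_n$ decreases to some $\lambda>0$, and there is $n_0$ such that, for all $n\ge n_0$ and $q\in C$,*
$$\phi(q,u_n)\le\phi(q,w_n)-\kappa r_n-2\lambda_ng_n(q), \tag{3.4}$$
$$\begin{aligned}\phi(q,x_{n+1})\le{}&(1-t_n)\phi(q,x_n)+t_n\big(\|q\|^2-(1-\alpha_n)\|u_n\|^2\big)\\&-s_n\big(\kappa r_n+2\lambda_ng_n(q)\big)+e_n(q).\end{aligned} \tag{3.5}$$
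*Moreover, $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ are bounded.*

*Proof.* Since $2d_n\le L(\|w_n-y_n\|^2+\|u_n-y_n\|^2)$, the sequence $\lambda_n$ decreases to a limit $\lambda\ge\min\{\lambda_1,\mu/L\}$. By (3.3) and Lemma 2.1, $2\lambda_{n+1}d_n\le(\mu/\alpha)r_n$. As $\lambda_n/\lambda_{n+1}\to1$, we get $2\lambda_nd_n\le(1-\kappa)r_n$ for large $n$.

Let $q\in C$. Lemma 2.2 gives $C\subset T_n$. By (P1), Lemma 2.2 for $\Pi_{T_n}$ and the relation $u_n\in T_n$ read, respectively,
$$\begin{aligned}\phi(q,u_n)+\phi(u_n,w_n)-\phi(q,w_n)&\le2\lambda_n\langle q-u_n,Ay_n\rangle,\\ r_n-\phi(u_n,w_n)&\le2\lambda_n\langle u_n-y_n,Aw_n\rangle.\end{aligned}$$
The right-hand sides add up to $2\lambda_nd_n-2\lambda_ng_n(q)$, which proves (3.4). By (P2) and (P3),
$$\phi(q,x_{n+1})\le(1-\beta_n)\phi(q,z_n)+s_n\phi(q,u_n)+t_n\big(\|q\|^2-(1-\alpha_n)\|u_n\|^2\big).$$
Insert (3.4). By (3.1) and (P4), both $\phi(q,z_n)$ and $\phi(q,w_n)$ are at most $\phi(q,x_n)+e_n(q)$. Since $1-\beta_n+s_n=1-t_n$, this proves (3.5).

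Finally, let $p\in VI(C,A)$ and $a_n=\phi(p,x_n)$. From $\|x_n\|\le\|p\|+\sqrt{a_n/\alpha}$ and $\tau_n=o(t_n)$ we get $e_n(p)\le\frac{t_n}2(1+a_n)$ for large $n$. Then (3.5) yields
$$a_{n+1}\le\Big(1-\frac{t_n}2\Big)a_n+\frac{t_n}2\big(2\|p\|^2+1\big)\le\max\{a_n,\,2\|p\|^2+1\}.$$
So $\{x_n\}$ is bounded, and by (3.1) so is $\{w_n\}$. Now (3.4) with $q=p$ bounds $\phi(p,u_n)$ and $r_n$, hence also $u_n$ and $y_n$. ∎

We can now prove the convergence theorem.

**Theorem 3.6.** *Under Assumption 3.1, the sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to the element of least norm of $VI(C,A)$.*

*Proof.* Let $p$ be a solution of least norm, and put $a_n=\phi(p,x_n)$ and $\ell=\limsup a_n<\infty$. By Lemma 2.1 it suffices to prove $\ell=0$; this also shows that $p$ is unique. Since $\{x_n\}$ is bounded, (3.5) gives
$$\phi(q,x_{n+1})+s_n\big(\kappa r_n+2\lambda_ng_n(q)\big)\le\phi(q,x_n)+o(1), \tag{3.6}$$
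uniformly for $q$ in bounded subsets of $C$. Call a sequence of indices $n_k\to\infty$ *extremal* if $a_{n_k+1}\to\ell$.

**(i)** *If $\{n_k\}$ is extremal, then so is $\{n_k-1\}$, and $r_{n_k}\to0$ and $y_{n_k}-y_{n_k-1}\to0$.*

Taking $q=p$ in (3.6) gives $a_{n+1}+\kappa s_nr_n\le a_n+o(1)$. Since $a_{n_k+1}\to\ell$ and $\limsup a_{n_k}\le\ell$, this forces $a_{n_k}\to\ell$ and $r_{n_k}\to0$. Taking $q=y_n$, for which $g_n(q)=0$, and using (P4) gives
$$\phi(y_n,x_{n+1})\le\phi(y_n,x_n)+o(1)\le r_n+o(1).$$
Thus $y_n-x_n\to0$ and $y_n-x_{n+1}\to0$ along every extremal sequence. Applying the first limit to $\{n_k\}$ and the second to $\{n_k-1\}$, we get $y_{n_k}-y_{n_k-1}\to0$.

**(ii)** *If $\{n_k\}$ is extremal and $y_{n_k}\rightharpoonup y$, then $y\in VI(C,A)$.*

Otherwise Lemma 3.4 gives $q\in C$ with $\gamma:=\liminf_kg_{n_k}(q)>0$. For each fixed $j\ge1$, repeated use of (i) gives $y_{n_k-j}-y_{n_k}\to0$. Since $A$ is Lipschitz and $\{y_n\}$ is bounded, it follows that $\liminf_kg_{n_k-j}(q)=\gamma$. Fix $m\ge1$ and sum (3.6) over $n=n_k-m,\dots,n_k-1$ to obtain
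$$\sup_n\phi(q,x_n)\ge\liminf_{k\to\infty}\phi(q,x_{n_k-m})\ge2b\lambda\gamma\,m .$$
As $m$ is arbitrary, this contradicts the boundedness of $\{x_n\}$.

**(iii)** *We have $\ell=0$.*

Suppose that $\ell>0$. We claim that there are $\varepsilon>0$ and $N$ such that
$$n\ge N\ \text{ and }\ a_{n+1}>\ell-\varepsilon\quad\Longrightarrow\quad a_n\ge a_{n+1}+\tfrac{\ell}{2}\,t_n. \tag{3.7}$$
If not, there is an extremal sequence with $(a_{n_k}-a_{n_k+1})/t_{n_k}<\ell/2$ for all $k$. Passing to a subsequence, we may assume that $y_{n_k}\rightharpoonup y$. By (i), $a_{n_k}\to\ell$ and $u_{n_k}\rightharpoonup y$. By (ii), $y$ is a solution, so $\liminf\|u_{n_k}\|\ge\|y\|\ge\|p\|$. But (3.5) with $q=p$ gives
$$\frac{a_n-a_{n+1}}{t_n}\ge a_n+(1-\alpha_n)\|u_n\|^2-\|p\|^2-\frac{e_n(p)}{t_n},$$
and along $\{n_k\}$ the right-hand side has lower limit at least $\ell$. This contradiction proves (3.7).

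There are arbitrarily large $m>N$ with $a_m>\ell-\varepsilon$. For each of them, (3.7) applies successively to $n=m-1,m-2,\dots,N$ and yields
$$a_N\ge\frac\ell2\sum_{n=N}^{m-1}t_n .$$
This contradicts $\sum t_n=\infty$. Hence $\ell=0$ and $x_n\to p$. ∎

## 4. Examples

The following examples support the comments on the hypotheses. They are not used in the proof.

**Example 4.1** (the sign in the step size). Let $E=C=\mathbb R$ and $Ax=x$, so that $VI(C,A)=\{0\}$. Take $x_0=x_1=1$, $\lambda_1=2$, $\beta_n=\frac12$ and $\alpha_n=\frac1{n+2}$, and use (3.3) with $-d_n$ in place of $d_n$.

If $\lambda_n=2$, then $y_n=-w_n$, $T_n=\mathbb R$, $u_n=3w_n$ and $-d_n=-8w_n^2\le0$. So $\lambda_n=2$ for all $n$. If $x_n\ge x_{n-1}>0$, then $z_n,w_n\ge x_n$ and
$$x_{n+1}=\tfrac12z_n+\tfrac32(1-\alpha_n)w_n\ge\tfrac32x_n .$$
Hence $x_n\to\infty$ for every admissible choice of the inertial parameters.

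**Example 4.2** (the relaxation parameters). Consider the same problem and starting points with the correct rule (3.3). We have
$$x_{n+1}-x_n=(1-\beta_n)\delta_n(x_n-x_{n-1})+\beta_n(v_n-x_n),$$
and $v_n$ depends on neither $\delta_n$ nor $\beta_n$. We can therefore choose $\delta_n,\beta_n\in(0,1)$ successively so small that $|x_{n+1}-x_n|\le4^{-n}$. Then $x_n\ge\frac23$ for all $n$, so the condition $\beta_n\in(0,1)$ alone does not suffice.

**Example 4.3** (the duality mapping). Let $p_k=1+1/k$, and let $E$ be the $\ell_2$-sum of the planes $\mathbb R^2$ with the norms $(|\xi|_2^2+|\xi|_{p_k}^2)^{1/2}$, $k\ge1$. As an $\ell_2$-sum of smooth spaces, $E$ is smooth. The parallelogram law, convexity and the bound $|\xi|_{p_k}^2\le2|\xi|_2^2$ give
$$\Big\|\frac{x+y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2-\frac{\|x-y\|^2}{12},$$
so $E$ is 2-uniformly convex.

The points $(1,0)$ and $(1,1/k)$ of the $k$th plane are at distance $\sqrt2/k$. The second coordinate of $J$ is $0$ at the first point and at least $k^{-1/k}\ge\frac12$ at the second. Thus $J$ is not uniformly continuous on bounded sets, although Theorem 3.6 applies in $E$.

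## 5. Conclusion

With the adjustments listed in Remark 3.3, the strong convergence theorem of [18] holds in every 2-uniformly convex and smooth real Banach space, and it follows from inequality (3.5). Near the upper limit of the error, the iterates are almost stationary for arbitrarily many steps. Summing (3.5) over those steps shows that their weak cluster points are solutions, and the same inequality then forces the upper limit to be zero.
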